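\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,enumerate,cite}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{mycor}{Corollary}
\newtheorem{myexm}{Example}

\title{\LARGE \bf Fault Diagnosis of Discrete-Event Systems under Window Fairness:\\ Doubly Exponential Windows Capture Independent Random Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output-fair diagnosability assumes that a transition fired infinitely often produces each of its fair outputs infinitely often. This excludes permanent sensor failures, but it still lets sensors coordinate their errors forever in order to hide a fault. We ask how much fairness is needed to exclude such coordination. Taking all outputs to be fair, we impose fairness on windows of $k$ consecutive transitions. We show that a system is diagnosable for some $k$ if and only if every fixed faulty run is detected with probability one when the outputs are drawn independently, each possible output with positive probability. For systems with $n$ states, windows of length $n2^{n+2^n}$ suffice, and length $2^{2^{\Omega(n)}}$ can be necessary. The expected detection delay is then at most triply exponential, and it can be triply exponential. Deciding whether some window length suffices is EXPSPACE-complete. Deciding whether a given length $k$ suffices is EXPTIME-complete for unary $k$ and 2EXPTIME-complete for binary $k$. All lower bounds hold in the Mealy observation model with a single unreliable transition. For the classical event-based model of intermittent losses, windows of length $n^2$ suffice and almost-sure diagnosability is decidable in polynomial time.
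\end{abstract}

\section{Introduction}
A discrete-event system (DES) is diagnosable if each fault can be inferred from the observations after finitely many steps \cite{sampath}. When sensors are unreliable, one run of the plant may give rise to many observations. This has been modeled by intermittent loss of observations \cite{carvalho} and, more generally, by Mealy automata with non-deterministic outputs \cite{takai}. Both models require a fault to be detected however the sensors behave.

Dong, Gao, Yin and Li \cite{of} pointed out that this requirement treats an intermittent sensor as one that may fail for good. They proposed \emph{output-fair diagnosability} (OF-diagnosability), which considers only the runs on which every recurring transition shows each of its fair outputs infinitely often, and they gave an exponential-time test. The idea was extended in \cite{ltl} to any sensor assumption written in linear temporal logic (LTL), with a test that is polynomial in the plant and exponential in the formula.

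This paper starts from the last example of \cite{of}, a system that is not OF-diagnosable. Its faulty cycle contains two unreliable transitions. In the loop that witnesses the failure, \emph{exactly one of the two is silent in each turn of the cycle}. Each sensor is fair, yet the two cooperate forever, which independent sensors would do with probability zero. Fairness for pairs of consecutive transitions excludes this loop. Other systems call for triples, and so on. Does this process end? If so, at what window length, and with what notion of diagnosability?

We answer these questions for the case in which all outputs are fair. Let $k$-OF-diagnosability be the notion obtained from windows of length $k$, and let $n$ be the number of states.
\begin{itemize}
\item For each system the hierarchy collapses at level $n2^{n+2^n}$ at the latest. Its limit is detection with probability one, on every fixed faulty run, under independent random sensors (Theorem~\ref{thm:collapse}). Consequently, no assumption that such sensors satisfy almost surely, in LTL or otherwise, makes more systems diagnosable.
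\item Doubly exponential windows can be necessary. The expected delay, when finite, is at most triply exponential, and this order is attained (Theorems~\ref{thm:collapse} and~\ref{thm:tight}).
\item Verifying the limit notion is EXPSPACE-complete (Theorem~\ref{thm:as}). Verifying a given level $k$ is EXPTIME-complete in unary and 2EXPTIME-complete in binary (Theorem~\ref{thm:k}). So a level given in binary is harder to verify than the limit, unless EXPSPACE equals 2EXPTIME.
\end{itemize}
The lower bounds use one unreliable transition, whose output symbol is shared with reliable transitions. The event-based model of \cite{carvalho} does not allow such sharing, and there the collapse occurs by level $n^2$ (Proposition~\ref{prop:loss}).

Probability-one diagnosis is well studied for plants that are Markov chains \cite{thorsley}, also with unreliable sensors \cite{tyg}. Its verification is PSPACE-complete \cite{bhl}, and EXPSPACE-complete for modular plants \cite{masopust}. Our setting is different: the plant is a single automaton with no probabilities, as in \cite{of}, and \emph{each} of its faulty runs must be detected. Non-determinism and probability have also been combined in the study of opacity \cite{berard}.

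Two of our tools come from elsewhere. First, it is known that fairness for single transitions is weaker than randomness, and that stronger notions, such as fairness for all finite words, approach probability one in finite systems; see \cite{pnueli,volzer,aminof}. Here fairness constrains only the outputs along an arbitrary run, and we determine the word length that diagnosis needs. Second, our reductions adapt an idea used by Calvanese et al.\ \cite{calvanese} for the rewriting of regular expressions: universally chosen marks select two cells of an exponentially wide table, and a small automaton compares them. See \cite{haase} for a related EXPSPACE lower bound. We let a lossy sensor place the marks, and we add mechanisms that force long windows and simulate alternation.

\section{Preliminary}
\subsection{System Model}
We use the model of \cite{takai,of}. A system is a deterministic finite automaton $G=(Q,\Sigma,f,q_0)$ with a partial transition function $f$ and $n=|Q|$ states. A \emph{transition} is a pair $(q,\sigma)$ at which $f$ is defined, and every state has at least one. Each transition has a non-empty set of possible outputs
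\[
\mathcal{O}(q,\sigma)\subseteq\Delta_\varepsilon=\Delta\cup\{\varepsilon\}.
\]
It is \emph{unreliable} if this set has more than one element.

A \emph{path} is a finite or infinite sequence of consecutive transitions, starting at any state. A \emph{realization} of a path replaces each transition $(q,\sigma)$ by an \emph{extended event} $(q,\sigma,\delta)$ with $\delta\in\mathcal{O}(q,\sigma)$. The \emph{output} $\Theta_\Delta(w)$ of a realization $w$ is the concatenation of these $\delta$. An \emph{extended string} is a realization of a path from $q_0$. A word \emph{occurs} in a sequence if it is a contiguous factor of it.

\subsection{Fault Diagnosis}
Let $\Sigma_F\subseteq\Sigma$ be the fault events. A path or realization is \emph{faulty} if it contains a fault event, and \emph{normal} otherwise. Let $Y_N\subseteq\Delta^*$ be the set of outputs of finite normal extended strings. This set is prefix-closed. An extended string is \emph{detected} if it has a finite prefix $t$ with $\Theta_\Delta(t)\notin Y_N$. These are exactly the strings on which a diagnoser that never raises a false alarm can raise an alarm.

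Given fair outputs $\Delta'\subseteq\Delta_\varepsilon$, an infinite extended string is \emph{$\Delta'$-fair} if, whenever a transition $(q,\sigma)$ is fired infinitely often, $(q,\sigma,\delta)$ occurs infinitely often for each $\delta\in\Delta'\cap\mathcal{O}(q,\sigma)$. The system is \emph{OF-diagnosable} if all $\Delta'$-fair faulty strings are detected \cite{of}. Throughout, we take $\Delta'=\Delta_\varepsilon$, the strongest assumption of this family.

\section{Diagnosability with Window Fairness}
\subsection{Motivating Example}
The following is a reduced version of the phenomenon in the last example of \cite{of}.

\begin{myexm}\label{ex:two}
From the initial state $1$, a silent fault leads to state $2$ and a silent normal event leads to state $5$. The other transitions, with their output sets, are
\[
2\xrightarrow{a\backslash\{o_1\}}3\xrightarrow{b\backslash\{o_2,\varepsilon\}}4\xrightarrow{c\backslash\{o_2,\varepsilon\}}2,
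\]
\[
5\xrightarrow{a\backslash\{o_1\}}6\xrightarrow{b\backslash\{o_2\}}5 .
\]
Thus $Y_N$ consists of the prefixes of $(o_1o_2)^\omega$. After the fault, let only $b$ report in odd turns and only $c$ in even turns. This string is fair and undetected, so the system is not OF-diagnosable. However, a single turn in which both sensors report reveals the fault.
\end{myexm}

\subsection{$k$-Fairness Assumption}
\begin{mydef}\label{def:k}
($k$-Fairness) Let $k\ge1$. An infinite extended string $s$ is \emph{$k$-fair} if, for every path $x$ of length $k$ that occurs infinitely often in the path of $s$, every realization of $x$ occurs infinitely often in $s$. The system is \emph{$k$-OF-diagnosable} if all $k$-fair faulty strings are detected.
\end{mydef}

Intuitively, no pattern of errors spanning at most $k$ steps can be avoided forever. The plant itself is not constrained. For $k=1$ we recover OF-diagnosability, and for every $k$ the assumption can be written in LTL using the next operator. It is unrelated to the $k$-fairness of \cite{best}, which concerns the enabling of transitions.

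A $(k+1)$-fair string is $k$-fair. Indeed, a recurring path of length $k$ has a recurring extension of length $k+1$, to which each of its realizations extends. Hence $k$-OF-diagnosability implies $(k+1)$-OF-diagnosability. The converse fails for every $k$.

\begin{myexm}
Let a silent fault lead to a state with a single self-loop, with output set $\{a,b\}$. Let the normal part produce exactly the words over $\{a,b\}$ in which $b^{k+1}$ does not occur. This system is $(k+1)$-OF-diagnosable. If $w_1,\dots,w_{2^k}$ are the words of length $k$, the faulty string with output $(aw_1\cdots aw_{2^k})^\omega$ is $k$-fair and undetected.
\end{myexm}

\subsection{Independent Random Sensors}
Give each transition a probability distribution whose support is its output set, and let $p>0$ be the least probability used. Whenever a transition is fired, its output is drawn afresh from this distribution.

\begin{mydef}
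(AS-Diagnosability) The system is \emph{almost-surely diagnosable} (AS-diagnosable) if, for every infinite faulty path $x$ from $q_0$, the random realization of $x$ is detected with probability one.
\end{mydef}

The \emph{delay} of a faulty string is the number of transitions after its first fault and up to detection; it is infinite if the string is undetected. Let $d(G)$ be the supremum of the expected delay over all infinite faulty paths from $q_0$.

In this definition the run does not depend on the sensor noise. We also need plants that react to the noise slowly. A \emph{scheduler of latency $k$} builds a path from $q_0$ by choosing its $i$th transition as a function of the outcomes, in $\Delta_\varepsilon$, drawn at positions at most $i-k$. A fixed path is a scheduler of every latency.

\begin{mylem}\label{lem:random}
Under a scheduler of latency $k$, the resulting extended string is $k$-fair with probability one.
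\end{mylem}
\begin{proof}
Fix a path $x$ of length $k$ and a realization $w$ of it. Let $i_1$ be the first position at which an occurrence of $x$ starts, and let $i_{j+1}$ be the first such position that is at least $i_j+k$. The outcomes before position $i$ determine all transitions before position $i+k$. So they determine whether $i_j=i$ and, in that case, whether $w$ occurs at each of $i_1,\dots,i_{j-1}$. Given such outcomes with $i_j=i$, the word $w$ occurs at $i$ with probability at least $p^k$.

Hence the probability that $i_{j+r}$ exists and $w$ occurs at none of $i_{j+1},\dots,i_{j+r}$ is at most $(1-p^k)^r$. Let $r\to\infty$ and take the union over $j$, $x$ and $w$.
\end{proof}

\subsection{Collapse of the Hierarchy}
The \emph{configuration} of a finite extended string $t$ is the pair $z=(q,R)$, where $q$ is the state reached by $t$ and $R$ is the set of states reached by normal extended strings with output $\Theta_\Delta(t)$. This is essentially a state of the verification structure of \cite{of}, keeping only the normal part of the estimate. We call $z$ \emph{empty} if $R=\emptyset$, that is, if $t$ is detected.

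An output $\varepsilon$ leaves $R$ unchanged. An output $\delta\in\Delta$ replaces $R$ by the states reachable from $R$ by normal realizations with output $\delta$. So the configuration of $tw$ depends only on $z$ and $w$, and we denote it by $z\cdot w$. An empty configuration stays empty.

Let $U$ be the set of configurations of finite faulty undetected strings. We call $z=(q,R)\in U$ \emph{shielded} if there is an infinite path from $q$ such that $z\cdot w$ is non-empty for every realization $w$ of each of its finite prefixes. Put
\[
L=n\,2^{2^n},\qquad K=2^nL .
\]

\begin{mylem}\label{lem:pump}
Let $z=(q,R)\in U$. If there is a path $x$ of length $L$ from $q$ such that $z\cdot w$ is non-empty for all realizations $w$ of $x$, then $z$ is shielded.
\end{mylem}
\begin{proof}
For $0\le i\le L$, consider the state reached after $i$ transitions of $x$, together with the family $\mathcal{R}_i\subseteq2^Q$ of the second components of $z\cdot w$, where $w$ ranges over the realizations of these $i$ transitions. No $\mathcal{R}_i$ contains $\emptyset$. Each such pair is determined by the preceding pair and the transition. There are at most $L$ different pairs, so two indices $i<j$ give the same one. Following $x$ for $i$ steps and then repeating its steps $i+1,\dots,j$ forever shields $z$.
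\end{proof}

\begin{mythm}\label{thm:collapse}
For a system $G$ with $n$ states, the following are equivalent:
\begin{enumerate}[(i)]
\item no configuration in $U$ is shielded;
\item $G$ is $K$-OF-diagnosable, where $K=n2^{n+2^n}$;
\item $G$ is $k$-OF-diagnosable for some $k$;
\item every faulty string that is $k$-fair for all $k$ is detected;
\item $G$ is AS-diagnosable;
\item $d(G)<\infty$.
\end{enumerate}
When they hold, $d(G)\le Lp^{-L}$.
\end{mythm}
\begin{proof}
(i)$\Rightarrow$(ii). Let $s$ be faulty and $K$-fair. Some path $x$ of length $K$ occurs infinitely often in its path. Let $q$ be the first state of $x$, and let $z_1,\dots,z_r$, with $r<2^n$, be the members of $U$ whose state is $q$. We empty them one after another, as in the usual construction of a synchronizing word.

Cut $x$ into $2^n$ blocks of length $L$. Suppose that realizations $w_1,\dots,w_{j-1}$ of the first $j-1$ blocks have been chosen, where $j\le r$. The configuration $z_j\cdot w_1\cdots w_{j-1}$ is empty or belongs to $U$. In either case, by (i) and Lemma~\ref{lem:pump}, the $j$th block has a realization $w_j$ such that $z_j\cdot w_1\cdots w_j$ is empty. Realize the remaining blocks arbitrarily. This gives one realization $w$ of $x$ that empties all of $z_1,\dots,z_r$.

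By $K$-fairness, $s$ has a prefix $tw$ with $t$ faulty. Either $t$ is detected or its configuration is some $z_j$. So $tw$ is detected.

The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate.

(iv)$\Rightarrow$(v). By Lemma~\ref{lem:random}, the realization of a fixed path is almost surely $k$-fair for all $k$.

(v)$\Rightarrow$(i). Suppose that a faulty string $t$ has a configuration shielded by a path $x$. Consider the path of $t$ followed by $x$. With probability at least $p^{|t|}$ its realization starts with $t$, and it is then undetected.

(i)$\Rightarrow$(vi). Cut the part of a faulty path after its first fault into blocks of length $L$. By Lemma~\ref{lem:pump}, given any undetected history up to the start of a block, detection occurs within the block with probability at least $p^L$. So the expected delay is at most $Lp^{-L}$.

Finally, (vi)$\Rightarrow$(v) is immediate.
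\end{proof}

Condition (i) shows that AS-diagnosability does not depend on the values of the probabilities. The theorem also shows that window fairness is complete in the following sense.

\begin{mycor}
Call a set $\Phi$ of infinite extended strings \emph{valid} if the random realization of every infinite path from $q_0$ lies in $\Phi$ almost surely. There is a valid $\Phi$ all of whose faulty strings are detected if and only if $G$ is $K$-OF-diagnosable.
\end{mycor}
\begin{proof}
Such a $\Phi$ gives (v). Conversely, the set of $K$-fair strings is valid by Lemma~\ref{lem:random}.
\end{proof}

Much shorter windows suffice in the model of \cite{carvalho}.

\begin{myprop}\label{prop:loss}
Suppose that $\mathcal{O}(q,\sigma)$ depends only on $\sigma$ and is one of $\{\sigma\}$, $\{\sigma,\varepsilon\}$ and $\{\varepsilon\}$. Then $G$ is AS-diagnosable if and only if it is $n^2$-OF-diagnosable, and this is decidable in polynomial time.
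\end{myprop}
\begin{proof}
Call a realization \emph{lossless} if none of its unreliable transitions outputs $\varepsilon$. Consider the following condition $(*)$. There are a faulty string $t$ and a normal string $v$ with equal outputs, a non-empty lossless cycle $t'$ at the last state of $t$, and a possibly empty normal cycle $v'$ at the last state of $v$, such that $\Theta_\Delta(t')=\Theta_\Delta(v')$. This can be checked in polynomial time by graph search on pairs of states with a fault bit.

Suppose that $s$ is faulty, $n^2$-fair and undetected. Then $s$ has a prefix $t_0w$ with $t_0$ faulty and $w$ lossless of length $n^2$. Take a normal string with the same output as $t_0w$. For $0\le i\le n^2$, let $t_i$ be $t_0$ followed by the first $i$ events of $w$, and let $v_i$ be the shortest prefix of that normal string with output $\Theta_\Delta(t_i)$. Two of the pairs $(t_i,v_i)$ reach the same pair of states, which gives $(*)$.

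Now suppose $(*)$. Then $\Theta_\Delta(tt'^r)\in Y_N$ for all $r$. The output of any other realization of the path of $t'^r$ arises from $\Theta_\Delta(t'^r)$ by deleting unreliable letters, and $Y_N$ is closed under such deletions. So the configuration of $t$ is shielded. By Theorem~\ref{thm:collapse}, $G$ is neither AS-diagnosable nor $n^2$-OF-diagnosable. Since $n^2$-OF-diagnosability implies AS-diagnosability, both properties are equivalent to the failure of $(*)$.
\end{proof}

\section{Lower Bounds on the Window and the Delay}
All our lower bounds come from one construction. After the fault, the plant may write any word, and a lossy sensor inserts marks into it. The normal part can explain the resulting output only if the text between consecutive marks passes a test.

\subsection{Encoding of Tilings}
Fix $m\ge2$ and put $W=2^m$ and $\rho=(m+1)W$. A \emph{row automaton} $\mathcal{A}$ is a non-deterministic finite automaton (NFA) over an alphabet $A\times A$. Its transitions are called \emph{tiles} and form a set $\mathcal{T}$. A tile labeled $(a,a')$ has \emph{top} $a$ and \emph{bottom} $a'$. A \emph{row} is an accepting run of length $W$. It leads \emph{from} the word of its tops \emph{to} the word of its bottoms. A \emph{tiling} is an infinite sequence of rows, each leading from the word to which the previous one leads.

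We number the columns using \emph{address letters} $(i,b,c)$, with \emph{index} $i\in\{1,\dots,m\}$ and $b,c\in\{0,1\}$. If $j\in\{0,\dots,W-1\}$ has bits $b_1,\dots,b_m$, least significant first, put
\[
\langle j\rangle=(1,b_1,c_1)\cdots(m,b_m,c_m),
\]
where $c_1=1$ and $c_{i+1}=b_ic_i$. The $i$th bit of $j+1\bmod W$ is then $b_i\oplus c_i$. The letter $\$=(m,1,1)$ occurs in $\langle j\rangle$ if and only if $j=W-1$.

Let $\Gamma$ consist of the tiles and the address letters. The \emph{code} of a tiling lists its rows in order, writing a tile $\tau$ in column $j$ as the \emph{cell} $\tau\langle j\rangle$. Each row takes $\rho$ letters.

Let $B\subseteq\Gamma^*$ be the set of the following \emph{bad} words. Here $\tau,\tau'$ are tiles and $\alpha,\alpha'$ are non-empty words of address letters.
\begin{enumerate}[B1)]
\item Words of length two that have none of the forms $\tau(1,b,1)$, $(i,b,c)(i+1,b',bc)$ and $(m,b,c)\tau$.
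\item Words $(i,b,c)\,v\,(i,b',c')$, where $v$ is non-empty and has no letter of index $i$, and $b'\ne b\oplus c$.
\item Words $\tau\alpha\tau'$ of two kinds. In the first, $\alpha$ does not end with $\$$, and the target of $\tau$ is not the source of $\tau'$. In the second, $\alpha$ ends with $\$$, and the target of $\tau$ is not final or the source of $\tau'$ is not initial.
\item Words $\tau\alpha v\tau'\alpha'$ such that $v$ is empty or starts with a tile, $\alpha v$ contains exactly one $\$$, $\alpha'$ ends with a letter of index $m$, the bottom of $\tau$ is not the top of $\tau'$, and there is no \emph{mismatch}. A mismatch is a letter $(i,b,c)$ in $\alpha$ together with a letter $(i,1-b,c')$ in $\alpha'$.
\end{enumerate}

\begin{mylem}\label{lem:code}
\begin{enumerate}[(a)]
\item No bad word occurs in the code of a tiling.
\item If no bad word of length less than $2\rho$ occurs in $y\in\Gamma^\omega$, then a suffix of $y$ is the code of a tiling.
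\item $\Gamma^*\setminus B$ has an NFA with $O(m+|\mathcal{T}|)$ states, computable in time polynomial in $m$ and the size of $\mathcal{A}$.
\end{enumerate}
\end{mylem}
\begin{proof}
(a) For B1--B3 this follows from the definitions of addresses and rows. In a factor of a code that has the form B4, $\alpha$ and $\alpha'$ are the full addresses of $\tau$ and $\tau'$. As there is no mismatch, the two tiles are in the same column. As there is one $\$$ between them, they are in consecutive rows. So the bottom of $\tau$ is the top of $\tau'$, a contradiction.

(b) By B1, $y$ contains a tile, and from its first tile onwards it is a sequence of cells. By B2 for words of length $m+2$, the addresses of consecutive cells increase by one modulo $W$. Start the suffix at a cell with address $0$ that is not the first cell. By B3 for words of length $m+2$, each successive group of $W$ tiles is a row. By B4 for words of length $(m+1)(W+1)<2\rho$, consecutive rows fit together.

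(c) Words of length at most two are handled by storing the first letter. For a longer word, the kinds (tile or address letter) of its first and last letters leave at most one of B2--B4 applicable. So it suffices to take the union of one NFA for each of the four combinations of kinds, each intersected with a constant-size automaton that checks the combination and the length.

Membership in B2, and in B3, is decided by a deterministic automaton that stores the first letter and $O(1)$ further bits. In B4 the factorization is unique, since $\alpha$ is the first maximal block of address letters and $\tau'$ is the last tile. All conditions of B4 except the last are again decided deterministically by storing $\tau$ and $O(1)$ bits. A word is outside B4 if and only if it violates one of these conditions or has a mismatch. An NFA with $O(m)$ states finds a mismatch: it guesses a letter of $\alpha$, stores $(i,b)$, guesses the last tile, and looks for a letter $(i,1-b,c')$ after it.
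\end{proof}

\subsection{A System with One Unreliable Transition}
Let $\bullet$ be a new symbol. A \emph{monitor} $\mathcal{C}$ is a deterministic automaton over $\Gamma\cup\{\bullet\}$ with a partial transition function; it accepts the words on which it does not block. Let $Y$ be the set of words accepted by $\mathcal{C}$ in which no word $\bullet u\bullet$ with $u\in B$ occurs. The latter condition defines the language
\[
\Gamma^*\;\cup\;\Gamma^*\bullet\big((\Gamma^*\setminus B)\,\bullet\big)^*\,\Gamma^* .
\]
All our monitors have a constant number of states. By Lemma~\ref{lem:code}(c), $Y$ then has an NFA $\mathcal{N}$ with $O(m+|\mathcal{T}|)$ states and one initial state. Since $Y$ is prefix-closed, we may remove useless states and make all remaining states accepting.

The system $G[\mathcal{A},m,\mathcal{C}]$ has the states of $\mathcal{N}$ and three more states $q_0,q_1,q_2$.
\begin{itemize}
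\item From $q_0$, a silent normal event leads to the initial state of $\mathcal{N}$, and the only fault event, also silent, leads to $q_1$.
\item Each transition of $\mathcal{N}$ gets an event of its own, whose only output is the label of that transition. For liveness, each state of $\mathcal{N}$ also gets a self-loop whose output is a new symbol outside $\Gamma\cup\{\bullet\}$.
\item For each $\gamma\in\Gamma$, a transition from $q_1$ to $q_2$ has output set $\{\gamma\}$.
\item One transition from $q_2$ to $q_1$, the \emph{tick}, has output set $\{\bullet,\varepsilon\}$.
\end{itemize}
The tick is the only unreliable transition. An infinite faulty path is determined by its \emph{data word} $y\in\Gamma^\omega$. A realization decides, for each letter of $y$, whether the tick after it is \emph{reported} or \emph{lost}. It is undetected if and only if all prefixes of its output belong to $Y$.

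\begin{mylem}\label{lem:system}
Let $s$ be an infinite faulty extended string of $G[\mathcal{A},m,\mathcal{C}]$ with data word $y$.
\begin{enumerate}[(a)]
\item If $y$ is the code of a tiling, then a prefix of $s$ is detected if and only if $\mathcal{C}$ blocks on its output.
\item If $s$ is $4\rho$-fair and undetected, then a suffix of $y$ is the code of a tiling.
\end{enumerate}
\end{mylem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:code}(a). For (b), suppose that a bad word $u$ with $|u|<2\rho$ occurs infinitely often in $y$. The path that starts with a tick and then writes $u$, with a tick after each letter, has length $2|u|+1<4\rho$ and occurs infinitely often. By fairness it is at some time realized with only its first and last ticks reported. This produces $\bullet u\bullet$, so $s$ is detected, a contradiction. There are finitely many such $u$, so some suffix of $y$ contains none of them. Now apply Lemma~\ref{lem:code}(b).
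\end{proof}

\subsection{Tightness of the Bounds}
\begin{mythm}\label{thm:tight}
For each $m\ge2$ there is an AS-diagnosable system $G_m$, with $O(m)$ states, size polynomial in $m$, and one unreliable transition, that is not $k$-OF-diagnosable for any $k\le2^{2^m}$. If the output of that transition is lost with probability $\lambda\in(0,1)$, then
\[
d(G_m)\ge(1/\lambda)^{2^{2^m}}.
\]
\end{mythm}
\begin{proof}
Let $\mathcal{A}$ have initial state $r_1$, final states $r_0$ and $r_2$, and the five tiles
\[
r_1\xrightarrow{(1,0)}r_1,\qquad r_1\xrightarrow{(0,1)}r_0,\qquad r_1\xrightarrow{(1,0)}r_2,
\]
\[
r_0\xrightarrow{(0,0)}r_0,\qquad r_0\xrightarrow{(1,1)}r_0 .
\]
Denote the tile entering $r_2$ by $\star$. Read words in $\{0,1\}^W$ as numbers, least significant bit first. Exactly one row leads from each $u$, and it leads to $u+1\bmod 2^W$. It contains $\star$ once if $u=1^W$, and not at all otherwise. So tilings exist, and the code of each is periodic, with one $\star$ in each period of
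\[
\Lambda=\rho\,2^W\ge2^{2^m}
\]
letters. Let $\mathcal{C}$ be the two-state monitor that blocks when it reads two letters $\star$ with no $\bullet$ between them. Put $G_m=G[\mathcal{A},m,\mathcal{C}]$.

Suppose that a faulty string is undetected and $k$-fair for all $k$. By Lemma~\ref{lem:system}(b), its data word ends with the code of a tiling. So the path that writes the text from one $\star$ to the next, both included, recurs. At some time it is realized with all ticks lost, and $\mathcal{C}$ blocks. This is a contradiction, so $G_m$ is AS-diagnosable by Theorem~\ref{thm:collapse}.

Now fix a faulty path $x$ whose data word is the code of a tiling. Call the $2\Lambda-1$ transitions strictly between two consecutive letters $\star$ a \emph{round}. A round contains $\Lambda$ ticks. By Lemma~\ref{lem:system}(a), detection occurs exactly when a round with no reported tick has been completed and the next $\star$ is written.

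List the realizations of all paths of length $\Lambda$ that recur in $x$, repeating each infinitely often. Place them in turn on occurrences of their paths in $x$, leaving gaps of at least $2\Lambda$ transitions, and report all other ticks. The resulting string is $\Lambda$-fair. A round meets at most one chosen occurrence, and that occurrence contains $\Lambda/2$ ticks. So every round has a reported tick, and the string is undetected. Hence $G_m$ is not $k$-OF-diagnosable for any $k\le\Lambda$.

Finally, with random sensors the rounds of $x$ lose all their ticks independently, each with probability $\lambda^\Lambda$. The expected number of rounds up to detection is therefore $\lambda^{-\Lambda}$.
\end{proof}

Thus, among AS-diagnosable systems with at most $n$ states, the worst-case window length is $2^{2^{\Theta(n)}}$. If all output probabilities are at least a fixed constant in $(0,1/2]$, the worst-case expected delay is $2^{2^{2^{\Theta(n)}}}$.

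\section{Complexity of Verification}
\subsection{Simulation of Turing Machines}
Let $\mathcal{A}_0,\mathcal{A}_1$ be row automata over the same alphabet. Write $u\to_bv$ if $\mathcal{A}_b$ has a row from $u$ to $v$. A set $S\subseteq A^W$ is \emph{closed} if it is non-empty and
\[
(\forall u\in S)(\forall b\in\{0,1\})(\exists v\in S)[u\to_bv].
\]
Lemma~\ref{lem:system}(b) controls only a suffix of the data word, so we cannot prescribe a first row. The next lemma uses a clock to restart the computation instead.

\begin{mylem}\label{lem:tm}
Let $M$ be a one-tape alternating Turing machine with binary universal branching. Suppose that every computation of $M$ on input $\xi$ fits in $W$ cells and halts in fewer than $2^W-1$ steps. In time polynomial in $|M|+|\xi|$ one can construct $\mathcal{A}_0,\mathcal{A}_1$ such that a closed set exists if and only if $M$ accepts $\xi$. If $M$ is deterministic, then $\mathcal{A}_0=\mathcal{A}_1$.
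\end{mylem}
\begin{proof}
Define the $b$-successors of a machine configuration as follows. A universal configuration has its $b$th successor, an existential one has all its successors, an accepting one has itself, and a rejecting one has none. Deterministic steps count as existential. Let $C_\xi$ be the initial configuration, padded with blanks.

A word of $A^W$ has two tracks $(C,\nu)$, where $C$ is a word over the usual alphabet for configurations and $\nu$ is a $W$-bit number. We put $(C,\nu)\to_b(C',\nu+1)$ if $\nu<2^W-1$, $C$ is a configuration and $C'$ is a $b$-successor of $C$. We also put $(C,2^W-1)\to_b(C_\xi,0)$ for every $C$. Machine steps, binary increments and equality with $C_\xi$ are checked letter by letter by NFAs of polynomial size, which gives $\mathcal{A}_b$.

If $M$ accepts $\xi$, take all $(C,\nu)$ such that $C$ is reachable from $C_\xi$ and $M$ accepts from $C$. This set is closed.

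Conversely, let $S$ be closed. Along moves inside $S$ the clock increases until it is reset, so $(C_\xi,0)\in S$. We claim that $M$ accepts from $C$ whenever $(C,\nu)\in S$ and $M$ can reach $C$ from $C_\xi$ in exactly $\nu$ steps. Such a $\nu$ is less than $2^W-1$, and we use downward induction on it. By closedness, for each $b$ there is a $b$-successor $C_b$ of $C$ with $(C_b,\nu+1)\in S$. In particular, $C$ is not rejecting. If $C$ is accepting, we are done. Otherwise $M$ accepts from $C_0$ and $C_1$ by induction, and hence from $C$. The case $\nu=0$ shows that $M$ accepts $\xi$.
\end{proof}

For a fixed space-bounded machine all of whose computations halt, the hypothesis holds once $W$ exceeds a suitable constant multiple of the space used. So $m$ can be taken polynomial in $|\xi|$ for exponential space, and logarithmic for polynomial space.

\subsection{Checking AS-Diagnosability}
\begin{mythm}\label{thm:as}
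Deciding whether a system is AS-diagnosable, or equivalently $k$-OF-diagnosable for some $k$, is EXPSPACE-complete. Hardness holds with one unreliable transition.
\end{mythm}
\begin{proof}
By Theorem~\ref{thm:collapse} and Lemma~\ref{lem:pump}, $G$ is not AS-diagnosable if and only if there are $z\in U$ and a path of length $L$ from its state none of whose realizations empties $z$. We guess a faulty string leading to $z$, one event at a time. We then guess the path, storing only the current state, the family $\mathcal{R}_i$ and the counter $i$. This takes exponential space. Membership follows from Savitch's theorem and closure under complement.

For hardness, let $M$ be a deterministic exponential-space machine that always halts, and take $\mathcal{A}=\mathcal{A}_0=\mathcal{A}_1$ from Lemma~\ref{lem:tm}. In this case a closed set exists if and only if a tiling exists. Let $\mathcal{C}$ never block, and let $G=G[\mathcal{A},m,\mathcal{C}]$.

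If a tiling exists, then by Lemma~\ref{lem:system}(a) no realization of the path that writes its code is detected. If none exists, then $G$ is $4\rho$-OF-diagnosable by Lemma~\ref{lem:system}(b). So $G$ is AS-diagnosable if and only if $M$ rejects its input.
\end{proof}

\subsection{Checking $k$-OF-Diagnosability}
At a finite level, Lemma~\ref{lem:random} allows the plant to react to a sensor outcome if it waits $k$ steps. We use this to let the sensor make the universal choices of an alternating machine.

\begin{mythm}\label{thm:k}
Given $G$ and $k$, deciding whether $G$ is $k$-OF-diagnosable is EXPTIME-complete if $k$ is written in unary, and 2EXPTIME-complete if $k$ is written in binary. Hardness holds with one unreliable transition.
\end{mythm}
\begin{proof}
\emph{Membership.} Build the graph that follows an undetected extended string and stores its configuration, a fault bit and its last $k$ extended events. For each path $x$ of length $k$ and each realization $w$ of $x$, impose the following strong fairness constraint: if the stored events realize $x$ infinitely often, then they equal $w$ infinitely often. The system is not $k$-OF-diagnosable if and only if some infinite walk sets the fault bit and meets all constraints. This is decidable in time polynomial in the size of the graph and the number of constraints \cite{emerson}. Both are $2^{O(n+k\log(E+1))}$, where $E$ is the number of extended events. This gives both upper bounds.

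\emph{Hardness.} Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2EXPTIME \cite{chandra}. Take a machine of either kind, all of whose computations halt, and take $\mathcal{A}_0,\mathcal{A}_1$ from Lemma~\ref{lem:tm}. Attach to each letter of $A$ a \emph{phase} in $\{0,1,2,3\}$, and write $(u,h)$ for the word $u$ with phase $h$ on all letters. Let $\mathcal{A}$ be the disjoint union of five row automata:
\begin{itemize}
\item for $h=0,1,2$, a two-state deterministic automaton whose rows lead from $(u,h)$ to $(u,h+1)$, and whose initial state has no incoming tile;
\item for $b=0,1$, a copy of $\mathcal{A}_b$ whose rows lead from $(u,3)$ to $(v,0)$ when $u\to_bv$. Its tiles are called \emph{$b$-tiles}.
\end{itemize}
The phase of a row is the phase of its tops. The tiles leaving the initial state of the automaton for $h=0$ are called \emph{challenges}. In a tiling they are exactly the first tiles of the rows of phase $0$.

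The monitor $\mathcal{C}$ keeps a bit $\beta$, initially $0$. After a challenge, it sets $\beta=1$ if the next symbol is $\bullet$, and $\beta=0$ otherwise. It blocks on any $b$-tile with $b\ne\beta$. Put $G=G[\mathcal{A},m,\mathcal{C}]$ and $k=4\rho$. This instance is computable in polynomial time, with $k$ in unary for polynomial space and in binary for exponential space. By Lemma~\ref{lem:tm}, and since both classes are closed under complement, it remains to show that a closed set exists if and only if $G$ is not $k$-OF-diagnosable.

($\Rightarrow$) Let $S$ be closed. For each $u\in S$ and each $b$, fix a row of $\mathcal{A}_b$ from $u$ to some $g(u,b)\in S$. Let each tick be reported with probability $1/2$, and consider the following scheduler. It fires the fault, picks some $u\in S$, and then writes the code of a tiling in blocks of four rows. The first three rows of a block lead from $(u,0)$ to $(u,3)$. Let $b=1$ if the tick after the challenge of this block was reported, and $b=0$ otherwise. The fourth row is the fixed row of $b$-tiles leading to $(g(u,b),0)$, and the next block starts from $g(u,b)$.

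A row takes $2\rho$ transitions. The tick that determines $b$ is transition number $2$ of its block, and no transition before number $6\rho+1$ depends on it. Since $6\rho-1\ge k$, the scheduler has latency $k$. Its data word is always the code of a tiling, and $\mathcal{C}$ never blocks. So all its outcomes are undetected, by Lemma~\ref{lem:system}(a). By Lemma~\ref{lem:random}, at least one outcome is $k$-fair.

($\Leftarrow$) Let $s$ be faulty, $k$-fair and undetected. By Lemma~\ref{lem:system}(b), its data word ends with the code of a tiling, whose phases necessarily cycle through $0,1,2,3$. Let $S$ be the non-empty set of all $u$ such that infinitely many rows of this tiling lead from $(u,0)$.

Fix $u\in S$ and $b\in\{0,1\}$. There is only one row from $(u,0)$. The path that writes it has length $2\rho\le k$ and recurs. By fairness, it is realized infinitely often in such a way that its first tick sets $\beta=b$. This path starts with a challenge, so all but finitely many of these occurrences are rows of the tiling. Since $\mathcal{C}$ does not block, the next row of phase $3$ after each of them consists of $b$-tiles. That row leads from $(u,3)$ to some $(v,0)$ with $u\to_bv$. One such $v$ arises infinitely often, and so belongs to $S$. Hence $S$ is closed.
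\end{proof}

\section{Conclusion}
We extended output fairness from single transitions to windows, in order to exclude faults that stay hidden only through endless coordination of sensor errors. When all outputs are fair, the resulting hierarchy ends, for each system, at almost-sure diagnosability under independent sensors. In the worst case this takes doubly exponential windows, the expected delay is triply exponential, and verification is EXPSPACE-complete, even with one unreliable transition. Verification of a level given in binary is 2EXPTIME-complete. For event-based intermittent losses, quadratic windows suffice and the limit notion has a polynomial test. It remains open which other classes of output functions admit windows of polynomial length.

\end{document}
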